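# The Price of a Dictionary: Sharp Bounds on the Gap Between Oblique Forests and Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblique decision forests split on projections drawn from a dictionary. Manifold Oblique Random Forests (MORF) fill the dictionary with local patches, aiming to match convolutional networks (ConvNets) on images and time series. We determine how far any dictionary can go. Suppose the input has $p$ Gaussian pixels, and the class probability is computed by a fixed ConvNet with global average pooling that responds to more than mean intensity. Such a network can be learned from a number of samples independent of $p$. A forest with the best dictionary of $M\ge p^2$ atoms needs $\exp\Theta(\max\{p/\log M,\sqrt p\})$ leaves per tree to reach a small constant squared error. With MORF's patches the answer is $\exp\Theta(p)$, as for axis-aligned forests. The lower bounds hold for any number of trees and any training procedure. They follow from a general inequality: the variance explained by a tree with $N$ leaves is controlled by the part of the target's gradient captured by about $\log N$ atoms. This rests on a geometric fact that we prove: the covariance of a Gaussian conditioned on a polyhedron is an average of orthogonal projections determined by its facet normals.

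## 1. Introduction

A decision forest estimates a class probability by averaging trees, each constant on the cells of a recursive partition [3]. Axis-aligned forests (RF) split on single features. Sparse Projection Oblique Randomer Forests (SPORF) split on sparse combinations of features [19]. Neither uses the arrangement of the features in space or time.

Li et al. [10] describe these methods as sampling atoms from different dictionaries. They conjecture that ConvNets owe part of their advantage to using feature indices, and introduce MORF, whose atoms are indicators of contiguous patches. They prove consistency for an honest version, leave its convergence behavior open, and suggest that other dictionaries, for example ones designed for texture, could do better still. This raises two questions. What property of a dictionary limits what its trees can learn? How large must a dictionary be to close the gap?

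We answer both for Gaussian inputs. A small tree can explain the variance of a target only to the extent that its dictionary represents the *gradient* of the target sparsely (Theorem 2). For ConvNets with global average pooling, this yields matching upper and lower bounds on the sample size (Theorem 4).

| Learner | Samples for a small constant squared error |
|---|---|
| ConvNet | $O(1)$ |
| Axis-aligned forest | $\exp\Theta(p)$ |
| Forest with all rectangular patches (MORF) | $\exp\Theta(p)$ |
| Forest with $s$-sparse atoms and arbitrary weights | $\exp\Theta(\max\{p/s,\sqrt p\})$ |
| Forest with the best $M\ge p^2$ atoms | $\exp\Theta(\max\{p/\log M,\sqrt p\})$ |

In particular, no dictionary of polynomial size, whether designed or learned, improves the axis-aligned exponent by more than a factor of order $\log p$. All proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Classification

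Let $(X,Y)\in\mathbb R^p\times\{0,1\}$ have posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$. We measure an estimate $\hat\eta$ by its excess Brier score,
$$R(\hat\eta)=\mathbb E(\hat\eta(X)-\eta(X))^2=\|\hat\eta-\eta\|^2 .$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$ norm, and $P_S$ is the orthogonal projection onto a subspace $S$. The standard Gaussian measure on $\mathbb R^p$ is $\gamma_p$, and logarithms are natural.

### 2.2 Oblique Forests

Each split node of an oblique tree compares $a^{\mathsf T}x$ with a threshold. The vector $a$ is its *atom*, and the set of permitted atoms is the *dictionary*. Every leaf is a convex polyhedron whose facet normals are, up to sign, among the atoms on its path from the root. We write $\ell(x)$ for the leaf containing $x$.

A tree assigns a value in $[0,1]$ to each leaf, and a forest is a convex combination of trees. This includes averaged leaf frequencies and vote fractions.

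### 2.3 Earlier Bounds

Upper bounds for oblique trees on ridge-type targets are due to Cattaneo, Chandak and Klusowski [4] and O'Reilly [16]. Tan, Agarwal and Yu [18] prove exponential sample size lower bounds for single honest axis-aligned trees on additive models, using rate-distortion theory. Nakayama [12] shows that axis-aligned forests with a fixed number of trees and a fixed sample size fail on dense weak signals. Li, Zhang and Arora [9] separate ConvNets from equivariant learners by polynomial factors; that argument does not apply to MORF, which uses the indices.

Theorem 2 is related to the O'Donnell–Servedio inequality for Boolean decision trees [14] and its extension to parity trees [1]. The difficulty in the oblique setting is that a leaf can have far more than $\log N$ facets, meeting at arbitrary angles. The distribution inside it has no product structure.

The closest geometric work is by De, Nadimpalli and Servedio [5]. Building on Nazarov [13] and O'Donnell and Wimmer [15], they show that $\exp\Theta(\sqrt p)$ facets are necessary and sufficient for one polytope to approximate a ball in Gaussian measure. The scale $\sqrt p$ in our results is thus expected. Our contribution is the dependence on the dictionary, over the whole range of exponents from $\sqrt p$ to $p$.

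## 3. Methods

### 3.1 Pooled Convolutional Networks

Index the $p$ features by a periodic grid in $d$ dimensions. Fix a window $W\subset\mathbb Z^d$ with $k$ sites, small enough not to wrap onto itself, and let $x_{i+W}\in\mathbb R^k$ be the patch at site $i$. A *pooled ConvNet* with $c$ channels is
$$\eta(x)=\psi(G(x)),\qquad G(x)=\frac1{\sqrt p}\sum_i g(x_{i+W}). \tag{1}$$
Each coordinate of $g:\mathbb R^k\to\mathbb R^c$ is $\lambda$-Lipschitz and has mean zero under $\gamma_k$. The head $\psi:\mathbb R^c\to[0,1]$ is $L$-Lipschitz.

For example, $g$ can be any fixed stack of stride-one convolutions, ReLUs and local maxima, with its mean subtracted. The factor $p^{-1/2}$ keeps the pooled features at constant scale. The parameters $d,W,c,\lambda,L$ stay fixed as $p$ grows.

### 3.2 Measuring a Gradient Against a Dictionary

Given a tree, let $\mathcal S$ be the family of subspaces spanned by sets of atoms lying on a common root-to-leaf path, including $\{0\}$. For $u\in\mathbb R^p$ and $\kappa\ge0$, define
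$$e_\kappa(u)=\max_{S\in\mathcal S}\big(|P_Su|^2-\kappa\dim S\big).$$
This is the energy of $u$ that the atoms can capture when each atom costs $\kappa$.

## 4. Theoretical Results

### 4.1 What a Dictionary Can Explain

Conditioning a standard Gaussian on a convex set can only reduce its covariance [2]. For polyhedra we can describe the reduction.

**Theorem 1.** *Let $K=\{z:a_j^{\mathsf T}z\le\tau_j,\ 1\le j\le F\}$ have nonempty interior, and let $Z\sim\gamma_p$. There is a random subspace $S$, always spanned by a subset of $\{a_1,\dots,a_F\}$, such that*
$$I-\operatorname{Cov}(Z\mid Z\in K)=\mathbb E\,P_S .$$

So, as far as covariance is concerned, learning that $Z\in K$ amounts to measuring $Z$ exactly along a random set of facet normals. Averaged over the $N$ leaves of a tree, the number of independent measurements turns out to be at most $2\log N$. This gives a Poincaré inequality that charges only a sparse part of the gradient.

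**Theorem 2.** *Let $X\sim\gamma_p$, and let $f$ be locally Lipschitz with $f,|\nabla f|\in L^2(\gamma_p)$. For every oblique tree with at most $N$ leaves and every $\kappa\ge0$,*
$$\operatorname{Var}\mathbb E[f(X)\mid\ell(X)]\le\frac{\pi^2}4\Big(2\kappa\log N+\mathbb E\,e_\kappa(\nabla f(X))\Big).$$

For example, if $f$ is 1-Lipschitz, taking $\kappa=1/r$ gives
$$\operatorname{Var}\mathbb E[f(X)\mid\ell(X)]\le\frac{\pi^2}4\Big(\frac{2\log N}r+\mathbb E\max_{S\in\mathcal S,\ \dim S\le r}|P_S\nabla f(X)|^2\Big).$$
There is no condition on the depth of the tree or the angles between its atoms.

### 4.2 The Gap to Convolutional Networks

**Specifications**

1. Every tree has at most $N\ge2$ leaves, and at most $F\ge1$ distinct atoms on any root-to-leaf path.
2. For each tree there is a basis of $\mathbb R^p$ in which all its atoms have at most $s$ nonzero coefficients.

Specification 1 is always in force. One may take $F$ to be the smallest of the dictionary size, the depth and $N$. Atoms, thresholds and leaf values may depend on the training data in any way. If every leaf contains one of $n$ training points, one may take $N=n$.

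Specification 2 is used only where stated. It holds for RF with $s=1$, and for SPORF with $s$ the largest number of nonzero weights. It holds for MORF with $s=3^d$, whatever the patch sizes. Indeed, the indicator of a cyclic interval is a combination of at most three indicators of initial intervals, and tensor products of the latter form a basis.

Call a random vector $v$ *$\delta$-subgaussian* if $\mathbb E e^{a^{\mathsf T}(v-\mathbb Ev)}\le e^{\delta^2|a|^2/2}$ for all $a$.

**Theorem 3.** *Let $X\sim\gamma_p$ and $f=\psi(G_1,\dots,G_c)$. Suppose $\psi:\mathbb R^c\to\mathbb R$ is $L$-Lipschitz, each $G_r$ is locally Lipschitz, and each $\nabla G_r(X)$ is $\delta$-subgaussian. Let $H$ be a subspace containing every $\mathbb E\nabla G_r(X)$. Put*
$$D=\log N\cdot\log(7F),\qquad \Delta=L\delta\sqrt{20\,cD}.$$
*Under Specification 2 with $s\log N\le p$, one may instead put*
$$D=s\log N\cdot\log\frac{3p}{s\log N}.$$
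*Then every tree satisfies*
$$\big\|\mathbb E[f\mid\ell(X),P_HX]-\mathbb E[f\mid P_HX]\big\|\le\Delta, \tag{2}$$
*and every forest $\hat\eta$, with any number of trees, satisfies*
$$\|\hat\eta-f\|^2\ge\mathbb E\operatorname{Var}(f\mid P_HX)-\Delta. \tag{3}$$

For the network (1), Lemma 4 shows that $\delta^2=k^3\lambda^2/p$ is admissible, with $H$ the line of constant images. Write $\bar X=p^{-1/2}\sum_iX_i$ for the scaled mean intensity. When $D=o(p)$, inequality (3) says that a forest does asymptotically no better than the best function of $\bar X$.

**Assumptions**

1. $X\sim\gamma_p$, and the posterior $\eta$ is a pooled ConvNet (1).
2. There is $\Lambda>0$ such that $\mathbb E\operatorname{Var}(\eta(X)\mid\bar X)\ge\Lambda$ for all large $p$.

Assumption 2 says that the network responds to more than mean intensity. Section 5 verifies it for a network with four ReLU units.

**Theorem 4.** *Under Assumptions 1–2, fix $\varepsilon\in(0,\Lambda)$. Let $N^*$ be the least number of leaves per tree with which some forest of the stated kind attains $R(\hat\eta)\le\varepsilon$. For large $p$, with constants independent of $p$, $s$ and $M$:*

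1. *For axis-aligned atoms, or for all rectangular patches, $\log N^*=\Theta(p)$.*
2. *For atoms with at most $s$ nonzero entries, $\log N^*=\Theta(\max\{p/s,\sqrt p\})$.*
3. *For trees with at most $M\ge p^2$ freely chosen distinct atoms, $\log N^*=\Theta(\max\{p/\log M,\sqrt p\})$.*

*Each upper bound is attained by one tree whose partition does not depend on $g$ or $\psi$. If it has $N$ leaves, averaging $n\ge2N/\varepsilon$ labels in its leaves gives $\mathbb ER\le\varepsilon$. In contrast, least squares over a finite set of pooled ConvNets gives $\mathbb ER\le\varepsilon$ with a sample size independent of $p$.*

A forest with a training point in every leaf fails on every sample of size $n<N^*$. This gives the table in Section 1.

There is also a consequence for misclassification. Call a forest *honest* if each tree's leaf values are label averages over $n$ samples independent of its partition. Empty leaves may take any value in $[0,1]$.

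**Corollary 5.** *Under Assumption 1, suppose $\mathbb E\nabla G(X)=0$, as holds when $g$ is even. Suppose also that $\bar\eta=\mathbb P(Y=1)$ stays bounded away from $1/2$. If $D=o(p)$ and $N=o(n)$, the classifier $\mathbb I[\hat\eta>1/2]$ of any honest forest has expected error $\min\{\bar\eta,1-\bar\eta\}+o(1)$.*

This is the error of ignoring the input.

## 5. Three Examples

**(A) Mean intensity.** Let $X\sim\gamma_p$ and $\eta=\psi(\bar X)$, with $\psi$ nonconstant and $L$-Lipschitz. Splitting on the full patch reaches any fixed accuracy with $O(1)$ leaves.

If instead the atoms have at most $s$ nonzero entries, then $|P_S\nabla\eta|^2\le L^2s\dim S/p$. Theorem 2 with $\kappa=L^2s/p$ bounds the explained variance by $\pi^2L^2s\log N/(2p)$. By the argument for (3), such forests need $\exp\Omega(p/s)$ leaves. Here the indices give an exponential advantage, in line with the conjecture of [10].

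**(B) A four-unit texture detector.** Take $d=c=1$, a logistic head $\psi$, and
$$g(z_1,z_2)=|z_1+z_2|-|z_1-z_2|.$$
Since $g$ is odd in each argument, the summands of $G$ are uncorrelated. The central limit theorem for 1-dependent sequences gives $G\Rightarrow\mathcal N(0,\|g\|^2)$, so $\operatorname{Var}\eta$ has a positive limit.

Since $g(-z)=g(z)$, we have $\mathbb E\nabla G=0$. The one-dimensional Gaussian Poincaré inequality and Lemma 4 give $\operatorname{Var}\mathbb E[\eta\mid\bar X]\le L^2\delta^2=O(1/p)$. Thus Assumption 2 holds, and MORF needs $\exp\Theta(p)$ leaves.

**(C) Two Gaussian textures.** Let the classes be equally likely, with laws $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$. Suppose $A=\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})$ has operator norm at most $\delta\le1$. The Bhattacharyya bound shows that the Bayes error tends to zero when $\operatorname{tr}A^2\to\infty$. Nevertheless, every forest has
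$$\mathbb E(Y-\hat\eta(X))^2\ge\tfrac14-2\delta\sqrt{\log N\cdot\log(7F)} .$$

To see this, interpolate by $X_t=\Sigma_0^{1/2}e^{tA/2}Z$ with $Z\sim\gamma_p$. For a tree $T$, differentiating the density gives
$$\frac{d}{dt}\mathbb ET(X_t)=\mathbb E\big[(T(X_t)-\tfrac12)f(Z)\big],\qquad f(z)=\tfrac12(z^{\mathsf T}Az-\operatorname{tr}A).$$
Now $T(X_t)$ is a tree in $Z$ with the same $N$ and $F$, and $\nabla f(Z)=AZ$ is centered and $\delta$-subgaussian. By (2) with $H=\{0\}$ and $c=L=1$, the derivative is at most $\Delta/2$. Hence
$$\mathbb E(Y-\hat\eta)^2\ge\tfrac14-\tfrac12\big(\mathbb E[\hat\eta\mid Y=1]-\mathbb E[\hat\eta\mid Y=0]\big)\ge\tfrac14-\tfrac\Delta4,$$
which implies the claim. The bound does not depend on the size of the image.

## 6. Discussion

Patches help when the gradient of the posterior is close to a combination of a few patches, as in Example (A). A pooled nonlinear feature has a gradient that is spread over the image and changes with the input. Capturing a constant fraction of its energy takes at least order $p/\log M$ atoms from a dictionary of size $M$, and a tree pays exponentially for them.

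The results have two limits. First, Theorem 1 uses Gaussianity, and we do not know the corresponding law for general inputs.

Second, Theorem 4 concerns probability estimates formed by averaging bounded trees. It cannot extend to the misclassification rate of arbitrary votes. An average of $p$ small trees, one per window, can approximate $\frac12+\text{const}\cdot G/\sqrt p$, and so recover the sign of $G$ with a vanishing margin. Rescaling that average or passing it through a link function, as boosting does, escapes the bound. This suggests that closing the gap on pooled features calls for a change in how trees are combined.

## References

1. E. Blais, L.-Y. Tan and A. Wan. An inequality for the Fourier spectrum of parity decision trees. arXiv:1506.01055.
2. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
3. L. Breiman. Random forests. *Machine Learning* 45, 2001.
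4. M. D. Cattaneo, R. Chandak and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. arXiv:2210.14429.
5. A. De, S. Nadimpalli and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
6. Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory* 60, 2014.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
8. S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 2004.
9. Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
10. A. Li, R. Perry, C. Huynh, T. M. Tomita, R. Mehta, J. Arroyo, J. Patsolic, B. Falk, S. V. Sarma and J. T. Vogelstein. Manifold oblique random forests: Towards closing the gap on convolutional deep networks. arXiv:1909.11799.
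11. E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102, 1990.
12. Y. Nakayama. Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings. arXiv:2612.41815.
13. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
14. R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.
15. R. O'Donnell and K. Wimmer. Approximation by DNF: Examples and counterexamples. *ICALP*, 2007.
16. E. O'Reilly. Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.
17. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
18. Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. arXiv:2110.09626.
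19. T. M. Tomita et al. Sparse projection oblique randomer forests. *J. Mach. Learn. Res.* 21, 2020.

## Appendix A. Proofs

### A.1 Polyhedral Covariance Results

We use the doubling device of Lieb [11] and Geng and Nair [6], which rotates two independent copies by $45^\circ$. The point here is that it changes the thresholds of a polyhedron while preserving its normals.

We may assume that every $a_j$ is nonzero. For $w$ in the compact space $[0,\infty]^F$, define
$$K_w=\{z:|a_j^{\mathsf T}z|\le w_j\ \text{for all }j\},\qquad H_w=\{z:a_j^{\mathsf T}z=0\ \text{whenever }w_j=0\}.$$
The set $K_w$ is a neighborhood of the origin in $H_w$. Let $\mu_w$ be the standard Gaussian measure on $H_w$ conditioned on $K_w$. It has mean zero; call its covariance $\Sigma(w)$.

**Lemma 1.** *The map $w\mapsto\Sigma(w)$ is continuous on $[0,\infty]^F$.*

*Proof.* Let $w^{(n)}\to w$ and $J=\{j:w_j=0\}$. For large $n$, we have $w_j^{(n)}>0$ for all $j\notin J$, so $H_w\subseteq H_{w^{(n)}}$.

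Condition a standard Gaussian on $H_{w^{(n)}}$ first on the constraints indexed by $J$. These involve only its component in $H_w^\perp$. The result therefore has the form $Z+Z_n$, where $Z$ is standard Gaussian on $H_w$ and $Z_n\in H_w^\perp$ is independent of $Z$. Since $\max_{j\in J}|a_j^{\mathsf T}z|$ is a norm on $H_w^\perp$, we have $|Z_n|\to0$ uniformly. (If $J$ is empty, $Z_n=0$.)

Conditioning $Z+Z_n$ on the remaining constraints gives $\mu_{w^{(n)}}$. For $j\notin J$ we have $\mathbb P(|a_j^{\mathsf T}Z|=w_j)=0$. So the indicator of these constraints converges almost surely to $\mathbb I[Z\in K_w]$, which has positive expectation. Dominated convergence gives convergence of the second moments. ∎

**Lemma 2.** *Every $\Sigma(w)$ is a convex combination of matrices $I-P_S$, with each $S$ spanned by a subset of the $a_j$.*

*Proof.* By Lemma 1, the convex hull $\mathcal C$ of all the $\Sigma(w)$ is compact, and each of its extreme points equals some $\Sigma(w)$. A compact convex set in finite dimensions is the convex hull of its extreme points. It therefore suffices to show that an extreme $\Sigma(w)$ equals $P_{H_w}$.

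Let $Z,Z'$ be independent with law $\mu_w$, and set
$$U=\frac{Z+Z'}{\sqrt2},\qquad V=\frac{Z-Z'}{\sqrt2}. \tag{4}$$
By rotation invariance, $(U,V)$ is a standard Gaussian on $H_w\times H_w$ conditioned on
$$|a_j^{\mathsf T}U|+|a_j^{\mathsf T}V|\le\sqrt2\,w_j\quad\text{for all }j.$$
Put $w'_j(u)=\sqrt2\,w_j-|a_j^{\mathsf T}u|$. Almost surely $w'(U)$ has the same zero coordinates as $w$, and the law of $V$ given $U$ is $\mu_{w'(U)}$. Hence
$$\Sigma(w)=\mathbb E\,VV^{\mathsf T}=\mathbb E\,\Sigma(w'(U)).$$

If $\Sigma(w)$ is extreme in $\mathcal C$, this forces $\Sigma(w'(U))=\Sigma(w)$ almost surely. The origin lies in the support of $U$, so continuity gives $\Sigma(\sqrt2\,w)=\Sigma(w)$.

The same argument now applies to $\sqrt2\,w$. By induction, $\Sigma(w)=\Sigma(2^{n/2}w)$ for every $n$. As $n\to\infty$, every positive coordinate of $2^{n/2}w$ tends to infinity, and Lemma 1 gives $\Sigma(w)=P_{H_w}$. ∎

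**Proof of Theorem 1.** Let $Z,Z'$ be independent standard Gaussians conditioned on $K$, and define $U,V$ by (4). The constraints become $|a_j^{\mathsf T}V|\le w_j(U)$, where $w_j(U)=\sqrt2\,\tau_j-a_j^{\mathsf T}U>0$ almost surely. Thus
$$\operatorname{Cov}Z=\mathbb E\,VV^{\mathsf T}=\mathbb E\,\Sigma(w(U))\in\mathcal C,$$
and Lemma 2 completes the proof. ∎

### A.2 Explained Variance Results

**Lemma 3.** *Let $Z\sim\gamma_p$, and let $\phi$ be constant on the leaves of a tree with at most $N$ leaves. For all $u\in\mathbb R^p$ and $\kappa\ge0$,*
$$\big(\mathbb E[\phi(Z)\,u^{\mathsf T}Z]\big)^2\le\mathbb E\phi(Z)^2\cdot\big(e_\kappa(u)+2\kappa\log N\big).$$

*Proof.* Discard leaves of measure zero. Let the others have probabilities $q_i$ and conditional means $m_i$, and put $\Gamma=\sum_iq_im_im_i^{\mathsf T}$. The law of total covariance and Theorem 1 give
$$\Gamma=\sum_iq_i\big(I-\operatorname{Cov}(Z\mid\ell(Z)=i)\big)=\mathbb E\,P_S$$
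for a random $S\in\mathcal S$.

By Jensen's inequality,
$$e^{|m_i|^2}\le\mathbb E[e^{m_i^{\mathsf T}Z}\mid\ell(Z)=i]\le e^{|m_i|^2/2}/q_i .$$
Hence $|m_i|^2\le2\log(1/q_i)$, and
$$\mathbb E\dim S=\operatorname{tr}\Gamma\le2\sum_iq_i\log(1/q_i)\le2\log N.$$
It follows that $u^{\mathsf T}\Gamma u=\mathbb E|P_Su|^2\le e_\kappa(u)+2\kappa\log N$. Finally, $\mathbb E[\phi(Z)u^{\mathsf T}Z]=\sum_iq_i\phi_i\,u^{\mathsf T}m_i$, where $\phi_i$ is the value on leaf $i$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 2.** We use the Maurey–Pisier rotation [17]. Let $\phi(X)=\mathbb E[f(X)\mid\ell(X)]-\mathbb Ef(X)$, and let $X'$ be an independent copy of $X$. For each $\theta\in(0,\pi/2)$, the vectors
$$X_\theta=X\cos\theta+X'\sin\theta,\qquad Z_\theta=X\sin\theta-X'\cos\theta$$
are independent standard Gaussians. Moreover $X=X_\theta\cos\theta+Z_\theta\sin\theta$ and $dX_\theta/d\theta=-Z_\theta$. Therefore
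$$\|\phi\|^2=\mathbb E\big[\phi(X)(f(X)-f(X'))\big]=\int_0^{\pi/2}\mathbb E\big[\phi(X_\theta\cos\theta+Z_\theta\sin\theta)\,\nabla f(X_\theta)^{\mathsf T}Z_\theta\big]\,d\theta .$$
The chain rule holds almost everywhere, by the theorems of Rademacher and Fubini.

Given $X_\theta$, the first factor is constant on the leaves of a tree in $Z_\theta$ with the same atoms and different thresholds. Apply Lemma 3 with $u=\nabla f(X_\theta)$, and then Cauchy–Schwarz over $X_\theta$. This gives
$$\|\phi\|^2\le\frac\pi2\|\phi\|\Big(\mathbb E\,e_\kappa(\nabla f(X))+2\kappa\log N\Big)^{1/2},$$
which is the claim. ∎

### A.3 Forest Lower Bound Results

**Proof of Theorem 3.** The gradient of $f$ is square integrable, and hence so is $f$, by the Gaussian Poincaré inequality. Let $Q=I-P_H$ and $v_r=\nabla G_r(X)-\mathbb E\nabla G_r(X)$.

Given $P_HX$, the tree is a tree in the standard Gaussian vector $QX\in H^\perp$, with atoms $Qa$. A split with $Qa=0$ is trivial. Define $\mathcal S$ and $e_\kappa$ using these projected atoms, so that they do not depend on $P_HX$.

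Almost everywhere, $(a^{\mathsf T}\nabla f)^2\le L^2\sum_r(a^{\mathsf T}\nabla G_r)^2$ for every direction $a$. Summing over an orthonormal basis of $S\subseteq H^\perp$ gives $|P_S\nabla f|^2\le L^2\sum_r|P_Sv_r|^2$. Thus $e_{cL^2\kappa}(Q\nabla f)\le L^2\sum_re_\kappa(v_r)$.

Apply Theorem 2 conditionally on $P_HX$, with parameter $cL^2\kappa$, and average. The square of the left side of (2) is then at most
$$\frac{\pi^2}4\,cL^2\Big(2\kappa\log N+\max_r\mathbb E\,e_\kappa(v_r)\Big). \tag{5}$$
Since $2\pi^2<20$, it suffices to make the bracket at most $8\delta^2D$.

Write $v=v_r$. For a fixed subspace $S$, let $Z$ be an independent standard Gaussian on $S$. Then
$$\mathbb E\exp\frac{|P_Sv|^2}{4\delta^2}=\mathbb E\exp\frac{Z^{\mathsf T}v}{\sqrt2\,\delta}\le\mathbb E\,e^{|Z|^2/4}=2^{\dim S/2}. \tag{6}$$
Using Jensen's inequality and bounding a maximum by a sum,
$$\mathbb E\,e_\kappa(v)\le4\delta^2\log\sum_{S\in\mathcal S}\big(\sqrt2\,e^{-\kappa/(4\delta^2)}\big)^{\dim S}.$$

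*The first value of $D$.* There are at most $NF^j$ members of $\mathcal S$ of dimension $j\ge1$. With $\kappa=4\delta^2\log(2\sqrt2F)$, the sum is at most $1+N\le N^{1.6}$. The bracket in (5) is therefore at most
$$8\delta^2\log N\,\big(\log(2\sqrt2F)+0.8\big)\le8\delta^2\log N\cdot\log(7F).$$

*The second value of $D$.* Let $b_1,\dots,b_p$ be the basis in Specification 2, and put $S_J=\operatorname{span}\{Qb_i:i\in J\}$. Every $S\in\mathcal S$ lies in some $S_J$ with $|J|\le s\dim S$. Hence
$$e_\kappa(v)\le\max_J\big(|P_{S_J}v|^2-\kappa|J|/s\big).$$
Using (6) in the same way gives
$$\mathbb E\,e_\kappa(v)\le4\delta^2p\log\big(1+\sqrt2\,e^{-\kappa/(4s\delta^2)}\big).$$
Put $\alpha=s\log N/p\le1$ and $\kappa=4s\delta^2\log(\sqrt2/\alpha)$. The bracket in (5) is at most
$$8\delta^2s\log N\,\big(\log(\sqrt2/\alpha)+\tfrac12\big)\le8\delta^2s\log N\cdot\log(3/\alpha).$$
This proves (2).

*Forests.* Let $f_0=\mathbb E[f\mid P_HX]$. A tree $T$ is a function of $\ell(X)$ with $|T-\frac12|\le\frac12$. So (2) gives $\mathbb E[(T-\frac12)(f-f_0)]\le\Delta/2$, and the same holds for any convex combination $\hat\eta$ of trees. Since $f-f_0$ is orthogonal to all functions of $P_HX$,
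$$\|\hat\eta-f\|^2=\|\hat\eta-f_0\|^2+\|f-f_0\|^2-2\,\mathbb E\big[(\hat\eta-\tfrac12)(f-f_0)\big]\ge\|f-f_0\|^2-\Delta.$$
This is (3). ∎

We now turn to the network (1). Each window meets at most $k^2-1$ others. Hence the sites can be divided into $\chi\le k^2$ *color classes*, with disjoint windows within each class. Counting overlapping pairs also shows that every centered $u\in L^2(\gamma_k)$ satisfies
$$\Big\|p^{-1/2}\sum_iu(X_{i+W})\Big\|\le k\|u\|. \tag{7}$$

**Lemma 4.** *For the network (1), each $\nabla G_r(X)$ is $\delta$-subgaussian with $\delta^2=k^3\lambda^2/p$, and its mean is a constant vector.*

*Proof.* The mean is constant by translation invariance. For $a\in\mathbb R^p$, we have $a^{\mathsf T}\nabla G_r(X)=p^{-1/2}\sum_i\xi_i$, where $\xi_i$ depends only on $X_{i+W}$ and $|\xi_i|\le\lambda|a_{i+W}|$. As in [8], apply Hölder's inequality across the color classes and Hoeffding's lemma [7] within each class. This gives
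$$\mathbb E\exp\Big(p^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)\Big)\le\exp\Big(\frac{\chi\lambda^2}{2p}\sum_i|a_{i+W}|^2\Big)\le\exp\frac{k^3\lambda^2|a|^2}{2p}. \qquad ∎$$

**Proof of the lower bounds in Theorem 4.** By (3) and Lemma 4, a forest with $R(\hat\eta)\le\varepsilon$ must have
$$D\ge c_0p,\qquad c_0=\frac{(\Lambda-\varepsilon)^2}{20\,cL^2k^3\lambda^2}.$$
Taking $F=M$ gives $\log N=\Omega(p/\log M)$. Taking $F=N$ gives $\log N=\Omega(\sqrt p)$.

Under Specification 2, the quantity $\alpha=s\log N/p$ either exceeds $1$ or satisfies $\alpha\log(3/\alpha)\ge c_0$. In both cases $\log N=\Omega(p/s)$. The values $s=1$ and $s=3^d$ cover RF and MORF. ∎

### A.4 Matching Upper Bound Results

The next lemma adapts the random constructions of [5, 13, 15]. It reads a statistic from the waiting time until a random sparse halfspace contains the input.

**Lemma 5.** *Fix $t,\zeta>0$. For $\xi\sim\gamma_b$, let*
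$$U_b=b^{-1/2}\sum_{i=1}^b\big(e^{t\xi_i-t^2/2}-1\big).$$
*There are constants $A,b_0$ such that, for every $b\ge b_0$, some tree satisfies $\mathbb E\operatorname{Var}(U_b\mid\ell(\xi))\le\zeta^2$. The tree has at most $e^{A\sqrt b}$ leaves, and its atoms have at most $A\sqrt b$ nonzero entries.*

*Proof.* Let $B$ be a large constant and $r=\lceil B\sqrt b\rceil$. To form a random test, independently draw uniform indices $I_1,\dots,I_r\in\{1,\dots,b\}$ and a standard exponential variable $\mathcal E$. The test *fires* if
$$t\sum_{j=1}^r\xi_{I_j}\ge2t^2r-\mathcal E.$$
Given $\xi$, it fires with probability $q=\mathbb E_I\min\{1,V\}$, where $V=\exp(t\sum_j\xi_{I_j}-2t^2r)$.

Writing $h(u)=b^{-1}\sum_ie^{u\xi_i}$, we have
$$\mathbb E_IV=e^{-3t^2r/2}\Big(1+\frac{U_b}{\sqrt b}\Big)^r,\qquad\frac{\mathbb E_IV^2}{\mathbb E_IV}=\Big(e^{-2t^2}\frac{h(2t)}{h(t)}\Big)^r.$$
As $b\to\infty$, the base of the last power tends in probability to $e^{-t^2/2}<1$. Also $V-V^2\le\min\{1,V\}\le V$, and $U_b$ is bounded in probability. Therefore
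$$\log q=-\tfrac32t^2r+BU_b+o_{\mathbb P}(1). \tag{8}$$

Run independent tests, and let $J$ be the index of the first to fire. Given $\xi$, it is geometric with parameter $q$. Markov's inequality and a union bound give $\mathbb P(|\log(qJ)|>\sqrt B)\le2e^{-\sqrt B}$. With $m=\lceil e^{2t^2r}\rceil$, equation (8) gives $mq\to\infty$ in probability, so $\mathbb P(J>m)\to0$.

The first $m$ tests form a tree with $m+1$ leaves, indexed by $\min\{J,m+1\}$. Define
$$\hat U=\big(\tfrac32t^2r-\log\min\{J,m+1\}\big)/B.$$
By the preceding estimates,
$$\limsup_{b\to\infty}\mathbb P\big(|\hat U-U_b|>2/\sqrt B\big)\le2e^{-\sqrt B}.$$
Let $\tilde U$ be $\hat U$ clipped to $[-B,B]$. Comparing it with the clipped version of $U_b$ gives
$$\limsup_{b\to\infty}\mathbb E(\tilde U-U_b)^2\le\frac8B+16B^2e^{-\sqrt B}+\frac{2\sup_b\mathbb EU_b^4}{B^2}.$$
The supremum is finite. Choose $B$ so that the right side is less than $\zeta^2$. For each large $b$, fix a realization of the tests whose error is at most the average. The resulting tree has the required size and sparsity. ∎

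**Proof of the upper bounds in Theorem 4.** Since $\psi$ is Lipschitz, it suffices to approximate each $G_r$ in $L^2$, to an arbitrary fixed accuracy, by a function of the leaf. A small enough accuracy gives $\mathbb E\operatorname{Var}(\eta\mid\ell(X))\le\varepsilon/2$.

*Axis-aligned atoms.* Choose a step function $\sigma:\mathbb R\to\mathbb R$ with finitely many steps and $\mathbb E(X_1-\sigma(X_1))^2\le\zeta^2$. An axis-aligned tree with $e^{O(p)}$ leaves determines $\sigma(X_i)$ for every $i$. Applying $\sigma$ coordinatewise, we have $\|g_r-g_r\circ\sigma\|\le\lambda\sqrt k\,\zeta$. After centering, (7) shows that the leaf determines $G_r$ to within $\lambda k^{3/2}\zeta$. Single pixels are rectangular patches, so this proves part 1. It also proves part 2 for bounded $s$.

*General atoms.* The centered $\lambda$-Lipschitz functions form a totally bounded subset of $L^2(\gamma_k)$. This follows from the Arzelà–Ascoli theorem and the envelope $\lambda(|z|+\sqrt k)$. The functions
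$$u_\omega(z)=e^{\omega^{\mathsf T}z-|\omega|^2/2}-1,\qquad\omega\ne0,$$
span a dense subspace of the centered functions in $L^2(\gamma_k)$.

So, given $\zeta_0>0$, there are filters $\omega_1,\dots,\omega_\nu$ and a constant $B_0$ such that every admissible $g_r$ is within $\zeta_0$ of some $\sum_j\beta_ju_{\omega_j}$ with $\sum_j|\beta_j|\le B_0$. By (7), this replacement changes $G_r$ by at most $k\zeta_0$.

Let $b_0\le b\le\rho p$, where $\rho$ is a small constant. Divide each color class into blocks of $b$ windows, discarding fewer than $b$ windows per class. For each filter $\omega_j$ and each block, apply Lemma 5 with $t=|\omega_j|$ to the independent variables $\xi_i=\omega_j^{\mathsf T}X_{i+W}/|\omega_j|$. Estimate the block statistic by its conditional mean given the leaf of that block's tree.

For one filter and one class, the errors in different blocks are independent and centered, with variance at most $\zeta^2$. They enter $G_r$ with weight $\beta_j\sqrt{b/p}$, and there are at most $p/b$ of them. Including the discarded windows, the total $L^2$ error in $G_r$ is at most
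$$k\zeta_0+B_0k^2\Big(\zeta+\sqrt\rho\,\max_j\|u_{\omega_j}\|\Big).$$
Choosing $\zeta_0$ first, and then $\zeta$ and $\rho$, makes this as small as required.

There are at most $\nu p/b$ block trees. Combine them by attaching a copy of each to every leaf of the tree built so far. Leaf counts multiply, while counts of distinct atoms add. For a constant $C$, the combined tree has
$$\log N\le Cp/\sqrt b,\qquad\text{at most }pe^{C\sqrt b}\text{ atoms},\qquad\text{at most }C\sqrt b\text{ nonzero entries per atom}.$$

For part 2, take $b=\lfloor\min\{s^2/C^2,\rho p\}\rfloor$. For large $p$, this is at least $b_0$ once $s$ exceeds a constant.

For part 3, take $b=\lfloor\min\{(\log M)^2/(4C^2),\rho p\}\rfloor$. Since $M\ge p^2$, we have $b\ge b_0$ for large $p$, and the number of atoms is at most $p\sqrt M\le M$. None of these partitions depends on $g$ or $\psi$. ∎

### A.5 Sample Size Results

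Let $\hat T$ be obtained by averaging $n$ independent labels in the leaves of a fixed tree. A leaf of probability $q$ receives $n_0\sim\operatorname{Bin}(n,q)$ samples. Given $n_0$, the mean squared error of its value is at most $1/(n_0+1)$, including when $n_0=0$. Since $\mathbb E(n_0+1)^{-1}\le1/((n+1)q)$, summing over the leaves gives
$$\mathbb E\big\|\hat T-\mathbb E[\eta\mid\ell(X)]\big\|^2\le\frac N{n+1}. \tag{9}$$

**Proof of the remaining claims in Theorem 4.** For the trees of Section A.4, (9) gives $\mathbb ER(\hat T)\le\varepsilon/2+N/(n+1)$. This is at most $\varepsilon$ when $n\ge2N/\varepsilon$.

For ConvNets, (7) and the Gaussian Poincaré inequality give $\|G_r\|\le k\lambda$. So $G(X)$ lies in a ball of radius independent of $p$, except with arbitrarily small probability. Take a finite uniform net of the admissible heads $\psi$ on this ball, and a finite $L^2(\gamma_k)$ net of the admissible maps $g$.

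By (7), sufficiently fine nets give a list of networks, of length $m$ independent of $p$, one of which has $R\le\varepsilon/2$. By Hoeffding's inequality, least squares over the list has $\mathbb ER\le\varepsilon/2+O(\sqrt{\log(2m)/n})$. ∎

**Proof of Corollary 5.** Apply (2) with $H=\{0\}$, together with Lemma 4 and (9), conditionally on each tree's partition. Every tree satisfies $\mathbb E\|\hat T-\bar\eta\|^2\le\Delta^2+N/(n+1)=o(1)$. By convexity, the forest satisfies the same bound. Since $\bar\eta$ is bounded away from $1/2$, Chebyshev's inequality shows that the forest predicts the majority class with probability tending to one. ∎
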